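\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{teor}{Theorem}[section]
\newtheorem{propos}[teor]{Proposition}
\newtheorem{defi}[teor]{Definition}
\newtheorem{lema}[teor]{Lemma}
\newtheorem{cor}[teor]{Corollary}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\TPR}{\mathrm{TPR}}
\newcommand{\FPR}{\mathrm{FPR}}
\newcommand{\AOT}{\mathrm{AOT}}
\newcommand{\WAOT}{\mathrm{WAOT}}

\title{The doctrinal paradox:\\ a short proof of the ROC ranking of three rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A committee of odd size decides on the conjunction of two premises. All votes are independent, and each is correct with the same probability $\theta\in(\frac12,1)$. In this model Alabert and Farr\'e ranked the \emph{issue-by-issue}, \emph{path-by-path} and \emph{case-by-case} rules by their false positive and false negative rates. We derive their theorems, for equal and for unequal weights of the two errors, from one inequality, which follows from Condorcet's formula for the margin of a majority. No rate has to be computed. We also show that the weight at which the first two rules tie is not monotone in $\theta$ when the committee is sufficiently large, contrary to a conjecture in their preprint.
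\end{abstract}

\noindent\textbf{Keywords}: Doctrinal paradox, Condorcet's formula, likelihood ratio, ROC space.

\section{Introduction: The doctrinal paradox}

Besides the Jury Theorem, Condorcet's essay \cite{Condorcet} contains a formula for the reliability of a given majority. Suppose that jurors vote independently on one question, each being right with probability $\theta$. A vote in which the ayes exceed the noes by $d$ is then $(\theta/(1-\theta))^d$ times as likely when the ayes are right as when they are wrong. See List \cite{List2004} for a modern account.

The \emph{doctrinal paradox} (Kornhauser \cite{Kornhauser}) concerns a committee that must decide whether two premises $P$ and $Q$ both hold. Its opinions can be recorded as in Table \ref{tab}. The \emph{issue-by-issue} rule asks for a majority on each premise, and the \emph{case-by-case} rule asks for a majority of members who accept both. The two already disagree for three members, on the table $(x,y,z,t)=(1,1,1,0)$.

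\begin{table}[h]\centering
\begin{tabular}{r|cc}
 & $Q$ & $\neg Q$\\ \hline
$P$ & $x$ & $y$\\
$\neg P$ & $z$ & $t$
\end{tabular}
\caption{Number of members holding each pair of opinions, with $x+y+z+t=n$.}\label{tab}
\end{table}

Alabert and Farr\'e \cite{AF} introduced an intermediate \emph{path-by-path} rule, and compared the three in the \emph{Receiver Operating Characteristics} (ROC) space. They assume an odd number of members and independent votes of common competence $\theta\in(\frac12,1)$. They prove that issue-by-issue comes first and case-by-case last when both kinds of error count equally, with a tie for last place if $n\le5$. The order persists when false positives count less. It also persists when they count more, provided that $\theta$ exceeds a threshold.

Our goal is a shorter proof of these results. The proof in \cite{AF} describes the rules by integer parts, expands the rates into six triple multinomial sums, and compares the sums term by term. It then finds the threshold by studying a rational function of $\theta$, whose limit at $1$ is obtained by maximising exponents over the ranges of summation. We use only two features of the problem: the rules are nested, and each needs a majority for $Q$. Condorcet's formula, applied to $Q$ alone, turns these into inequality (\ref{key}) below, from which all the cases can be read.

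The ingredients are classical. Comparing tests through the likelihood ratio on the set where they differ is the method of Neyman and Pearson \cite{NP}. The termwise comparison in \cite{AF} is, after cancellation, an instance of Condorcet's formula, and the boundary case in which the weight equals $\theta$ is also examined there. The simplification consists in starting from the formula, so that the sums are never needed, and in varying $\theta$ at a fixed weight, so that the rational function is not needed either.

The truth-tracking ability of the two classical rules has also been studied by Bovens and Rabinowicz \cite{BR}, List \cite{List2005}, and Hartmann and Sprenger \cite{HS}, and their opposite biases by Miyashita \cite{Miyashita}. The journal version of \cite{AF} is \cite{AF22}. Alabert, Farr\'e and Montes \cite{AFM} treat the wider problem of finding the best of all admissible rules; as we recall it, they too weigh the two probabilities of each table against each other. We did not have the full texts of \cite{AF22,AFM} at hand, and all statement numbers and comparisons of proofs refer to \cite{AF}.

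Sections \ref{rules}, \ref{model} and \ref{roc} set out the rules, the model and the criterion, with two routine checks left to the Appendix. The theorems are stated and proved in Section \ref{res}. Section \ref{ex}, on which they do not depend, gives examples and disproves a monotonicity conjecture of \cite{AF}. Section \ref{disc} comments on the hypotheses.

\section{Decision rules}\label{rules}

Let $n=2m+1$ with $m\ge1$. A \emph{table} is a vector $\tau=(x,y,z,t)$ of non-negative integers with sum $n$. A \emph{decision rule} assigns to each table the value $1$ (accept $P\wedge Q$) or $0$ (reject it).

\begin{defi}
The issue-by-issue, path-by-path and case-by-case rules are, respectively,
\begin{align*}
R_1(\tau)=1&\iff x+y>z+t\ \text{ and }\ x+z>y+t\ ,\\
R_2(\tau)=1&\iff x>z+t\ \text{ and }\ x>y+t\ ,\\
R_3(\tau)=1&\iff x>y+z+t\ .
\end{align*}
\end{defi}

The \emph{margin} for $Q$, and the sets where consecutive rules disagree, are
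\[
d(\tau):=(x+z)-(y+t)\ ,\qquad
E_i:=\{\tau:\ R_i(\tau)=1,\ R_{i+1}(\tau)=0\}\quad(i=1,2)\ .
\]
The following facts are checked by substitution in the Appendix.

\begin{propos}\label{nested}
We have $R_3\le R_2\le R_1$, and $d\ge1$ on every table that any of them accepts. The set $E_1$ contains $(m,1,m,0)$, of margin $n-2$. For $n\ge7$, the set $E_2$ contains $(m,2,2,m-3)$, of margin $3$.
\end{propos}

\section{Probabilistic model of committee voting}\label{model}

One of the states $P\wedge Q$, $P\wedge\neg Q$, $\neg P\wedge Q$, $\neg P\wedge\neg Q$ is the true one, and each member votes on both premises. Throughout we work under the conditions of \cite{AF}:
\begin{enumerate}
\item[(C1)] The size $n\ge3$ is odd.
\item[(C2)] Each vote is correct with probability $\theta$, where $\frac12<\theta<1$.
\item[(C3)] Given the state, the members vote independently of one another.
\item[(C4)] Given the state, the two votes of each member are independent.
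\end{enumerate}
In every state, the probability of each table is positive and is a polynomial in $\theta$. Write $\PP_+$ for the law under $P\wedge Q$ and $\PP_-$ for the law under $P\wedge\neg Q$, and put $\gamma:=\theta/(1-\theta)>1$.

\begin{propos}[Condorcet's formula]\label{condorcet}
For every table, $\PP_+(\tau)=\gamma^{d(\tau)}\,\PP_-(\tau)$.
\end{propos}

\begin{proof}
Fix any list of the $2n$ votes that produces $\tau$. Passing from $\PP_-$ to $\PP_+$ multiplies the probability of each vote for $Q$ by $\gamma$, divides that of each vote against $Q$ by $\gamma$, and does not affect the votes on $P$. The probability of the list is thus multiplied by $\gamma^{d(\tau)}$. Sum over the lists.
\end{proof}

\section{True and false rates and ROC analysis}\label{roc}

\begin{defi}
The true and false positive rates of a rule $R$ are
\[
\TPR(R):=\PP_+\{R=1\}\ ,\qquad \FPR(R):=\PP_-\{R=1\}\ .
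\]
For a weight $0<w<1$, its weighted area of the triangle is
\[
\WAOT_w(R):=\tfrac12-w\,\FPR(R)-(1-w)\big(1-\TPR(R)\big)\ .
\]
\end{defi}

These are the definitions of \cite{AF}, with $n$ and $\theta$ omitted from the notation. The weight $w=\frac12$ gives $\AOT(R):=\frac12(\TPR(R)-\FPR(R))$, the signed area of the triangle in ROC space with vertices $(0,0)$, $(1,1)$ and $(\FPR,\TPR)$.

The state $P\wedge\neg Q$ is chosen because it is a worst case for false positives. We record this fact \cite[Proposition 4.4]{AF} and prove it in the Appendix, although the theorems do not use it.

\begin{propos}\label{worst}
For $R\in\{R_1,R_2,R_3\}$,
\[
\PP_{P\wedge\neg Q}\{R=1\}=\PP_{\neg P\wedge Q}\{R=1\}>\PP_{\neg P\wedge\neg Q}\{R=1\}\ .
\]
\end{propos}

\section{Main results}\label{res}

The first theorem contains Theorem 5.2 and Corollary 5.3 of \cite{AF}. The second is Theorem 5.4 of that paper.

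\begin{teor}\label{one}
Assume (C1)--(C4). If $0<w<\theta$, then
\[
\WAOT_w(R_3)\le\WAOT_w(R_2)<\WAOT_w(R_1)\ ,
\]
with both inequalities strict when $n\ge7$. In particular this holds for all $\theta$ when $w\le\frac12$, and hence for $\AOT$.
\end{teor}

\begin{teor}\label{two}
Assume (C1)--(C4), and fix $n$ and $\frac12<w<1$. Let $i=1$ and $n\ge5$, or $i=2$ and $n\ge7$. There is a number $C_i(w)\in(\frac12,w)$ such that
\[
\theta>C_i(w)\ \Rightarrow\ \WAOT_w(R_i)>\WAOT_w(R_{i+1})\ .
\]
For $i=1$ and $n=3$, the implication holds with $C_1(w)=w$.
\end{teor}

Both come from one bound on the difference $\Delta_i:=\WAOT_w(R_i)-\WAOT_w(R_{i+1})$.

\begin{lema}\label{lem}
For $i=1,2$ and $0<w<1$,
\begin{equation}\label{key}
\Delta_i\ \ge\ \frac{\theta-w}{1-\theta}\;\PP_-(E_i)\ ,
\end{equation}
with strict inequality if and only if $E_i$ contains a table of margin greater than $1$.
\end{lema}

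\begin{proof}[Proof of Lemma \ref{lem}]
Since $R_{i+1}\le R_i$,
\begin{equation}\label{diff}
\Delta_i=(1-w)\,\PP_+(E_i)-w\,\PP_-(E_i)\ .
\end{equation}
Since $d\ge1$ on $E_i$, Condorcet's formula gives $\PP_+(E_i)\ge\gamma\,\PP_-(E_i)$, strictly if and only if $d>1$ somewhere on $E_i$. Finally, $(1-w)\gamma-w=(\theta-w)/(1-\theta)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{one}]
For $w<\theta$ the right-hand side of (\ref{key}) is non-negative, and it is positive if $E_i\ne\emptyset$. By Proposition \ref{nested}, $E_1\neq\emptyset$ always, and $E_2\neq\emptyset$ for $n\ge7$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{two}]
The case $n=3$ is part of Theorem \ref{one}. In the other cases Proposition \ref{nested} gives a table in $E_i$ of margin at least $3$. Hence (\ref{key}) is strict, and $\Delta_i>0$ for all $\theta\in[w,1)$, the endpoint $w$ included. Being continuous in $\theta$, $\Delta_i$ remains positive on some interval to the left of $w$.
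\end{proof}

The proofs are now complete. Lemmas 5.5 and 5.6 of \cite{AF}, which fix $\theta$ and let $w$ vary, were not needed, but they follow from the same formula.

\begin{cor}\label{D}
Assume (C1)--(C4). Let $i=1$, or $i=2$ and $n\ge7$. Then $\Delta_i$ has the sign of $D_i(\theta)-w$, where
\[
D_i(\theta):=\frac{\PP_+(E_i)}{\PP_+(E_i)+\PP_-(E_i)}\ .
\]
The function $D_i$ is continuous on $(\frac12,1)$, with limits $\frac12$ and $1$ at the respective endpoints. It satisfies $\theta<D_i(\theta)<1$, except that $D_1(\theta)=\theta$ for $n=3$.
\end{cor}

\begin{proof}
Both probabilities are positive polynomials on $(\frac12,1)$, so $D_i$ is continuous and less than $1$. The sign is given by (\ref{diff}). As $1\le d\le n$ on $E_i$, we have $\gamma\le D_i/(1-D_i)\le\gamma^n$, which yields both limits. For $n\ge5$ the lower bound is strict, as above. For $n=3$, a table in $E_1$ has $x+y\ge2$, $x+z\ge2$ and, since $R_3$ rejects it, $x\le1$. It is therefore $(1,1,1,0)$, whose margin is $1$, and the lower bound is attained.
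\end{proof}

\section{Examples}\label{ex}

For $n=3$, Corollary \ref{D} shows that the threshold $C_1(w)=w$ cannot be lowered. For the second pair of rules there is an explicit threshold independent of $n$. On $E_2$ we have $y+t<x\le y+z+t$, so $z\ge1$ and $d=(x-y-t)+z\ge2$. Since $d$ is odd, $d\ge3$. Thus, for $n\ge7$, we get $\Delta_2>0$ as soon as $(1-w)\gamma^3>w$, and one may take
\[
C_2(w)=\frac{w^{1/3}}{w^{1/3}+(1-w)^{1/3}}\ .
\]
For instance, $C_2(0.75)\approx0.59$.

It is conjectured in \cite[Section 7]{AF} that the functions $D_i$ are always increasing. The order of two consecutive rules would then change only once as the competence grows. Large committees give a counterexample.

\begin{propos}\label{counter}
Assume (C1)--(C4), and let $\theta_n:=n^2/(n^2+1)$. For all sufficiently large odd $n$, we have $D_1(\frac35)>D_1(\theta_n)$.
\end{propos}

\begin{proof}
Put $L(\theta):=\PP_+(E_1)/\PP_-(E_1)$, so that $D_1=L/(1+L)$. We show that $L(\frac35)$ grows exponentially in $n$, and $L(\theta_n)$ at most polynomially.

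Take $\theta=\frac35$. By the law of large numbers, $\tau/n\to\frac1{25}(9,6,6,4)$ in $\PP_+$-probability. Since $9<6+4<9+6$, it follows that $\PP_+(E_1)\to1$. Under $\PP_-$, each list of votes on $Q$ with positive margin has probability at most $(\theta(1-\theta))^{n/2}$. There are at most $2^n$ such lists, so $\PP_-(E_1)\le(\frac{24}{25})^{n/2}$. Hence $L(\frac35)\ge\frac12(\frac{25}{24})^{n/2}$ for large $n$.

Now take $\theta=\theta_n$, that is, $\gamma=n^2$. The table $\tau^*:=(m,m,1,0)$ lies in $E_1$ and has margin $1$. Let $\tau\in E_1$ and $k:=x-t$. Acceptance by $R_1$ gives $k>0$, and rejection by $R_2$ gives $k\le\max(y,z)$. Since also $k\le x$, two entries of $\tau$ are at least $k$. Therefore $k\le m$ and
\[
x!\,y!\,z!\,t!\ \ge\ (k!)^2\ \ge\ (m!)^2\,n^{-2(m-k)}=(m!)^2\,\gamma^{k-m}\ .
\]
The multinomial formula then gives
\[
\PP_+(\tau)=\big(\theta(1-\theta)\big)^n\frac{n!\,\gamma^{k}}{x!\,y!\,z!\,t!}
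\ \le\ \big(\theta(1-\theta)\big)^n\frac{n!\,\gamma^{m}}{(m!)^2}
=\PP_+(\tau^*)=n^2\,\PP_-(\tau^*)\ \le\ n^2\,\PP_-(E_1)\ .
\]
There are at most $(n+1)^3$ tables, so $L(\theta_n)\le n^2(n+1)^3$.
\end{proof}

For such an $n$, choose $w$ strictly between $D_1(\theta_n)$ and $D_1(\frac35)$, so that $\frac35<\theta_n<w$. Rule $R_1$ beats $R_2$ at $\theta=\frac35$, loses to it at $\theta=\theta_n$, and beats it again for $\theta\ge w$. Thus, for $i=1$, the implication in Theorem \ref{two} cannot in general be made an equivalence.

\section{Discussion}\label{disc}

The particular form of the three rules matters little in Lemma \ref{lem}. Its proof applies to any two rules $R'\le R$ that accept only when $Q$ has a majority. In particular, under (C1)--(C4) and for $w<\theta$, the issue-by-issue rule has a larger weighted area than every other rule $R'\le R_1$. The lemma says nothing about rules that may accept against the majority on $Q$; for optimisation over a wider class of rules, see \cite{AFM}.

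Proposition \ref{counter} involves large committees and weights very close to $1$. We have not determined the least $n$ for which $D_1$ fails to be increasing, nor whether $D_2$ is always increasing.

\section*{Appendix}

\paragraph{Proof of Proposition \ref{nested}}
The entries of a table are non-negative. Hence $x>y+z+t$ implies $x>z+t$ and $x>y+t$, and these imply $x+y>z+t$ and $x+z>y+t$. The last inequality says that $d\ge1$.

The table $(m,1,m,0)$ is accepted by $R_1$, as $m+1>m$ and $2m>1$, and rejected by $R_2$, as $x=z+t$. Its margin is $2m-1=n-2$. For $m\ge3$, the table $(m,2,2,m-3)$ is accepted by $R_2$ and rejected by $R_3$, as $m-1<m<m+1$. Its margin is $(m+2)-(m-1)=3$. \qed

\paragraph{Proof of Proposition \ref{worst}}
Exchanging the premises swaps $y$ and $z$ and leaves the three rules unchanged, which gives the equality. The proof of Proposition \ref{condorcet} does not use the truth value of $P$, so $\PP_{\neg P\wedge Q}(\tau)=\gamma^{d(\tau)}\,\PP_{\neg P\wedge\neg Q}(\tau)$. Sum over the accepted tables, which all have $d\ge1$ and include $(n,0,0,0)$. \qed

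\end{document}
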